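# Classification of Gaussian Data from Training Vectors: A Two-Term Lower Bound on the Conditional Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two stationary complex Gaussian processes with unknown, positive, distinct spectral densities are to be distinguished using a test vector and two training vectors, all of length $n$. Performance is measured by the regret, the mean logarithm of the ratio of the trained classifier's error probability to the Bayes error. On every small Hölder neighborhood of smoothness $s>0$, and for large $n$, every classifier has regret at least $\kappa\sqrt n+cn^{1/(2s+1)}$ at some pair of spectra, where $\kappa$ is an explicit function of the pair. For $s>1/2$, the spline-sieve classifier of Schmid and O'Sullivan, with suitable order and mesh, meets this bound up to the value of $c$ once its threshold is moved to a Gaussian quantile. With threshold zero, its leading constant is larger by a factor that can be arbitrarily large. For sufficiently smooth spectra, the second term of the corrected classifier is computed exactly, which gives the best constant in its mesh size.

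**Keywords:** Recognition, minimax lower bounds, Chernoff information, sieves, splines, second-order efficiency.

## 1. INTRODUCTION

A recognition system is usually trained once and then used many times. The error probability experienced by its user is therefore conditional on the training data. For long test vectors this probability is exponentially small, and the cost of training is naturally measured by the logarithm of its ratio to the Bayes error. We call the mean of this logarithm the regret.

Schmid and O'Sullivan [10] studied two stationary Gaussian classes with training and test vectors of length $n$. Motivated by Friedman's observation [5] that good estimates need not classify well, they sought the mesh size $\mu$ that is best for classification in the spline sieve of Moulin et al. [9]. In their first-order analysis, splines of order $L$ shift the error exponents by $O(1/(n\mu)+\mu^{2L})$. This suggests a regret of order $n^{1/(2L+1)}$. Their Theorem 1 also contains a centered Gaussian term of order $\sqrt n$, which is omitted from their performance analysis.

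We show that a fluctuation of this order dominates the regret and that no classifier can remove it. For spectra of smoothness $s>1/2$ in a small neighborhood $\Sigma$ of a positive, distinct pair,
$$\inf_{\text{classifiers}}\ \sup_{(f,g)\in\Sigma}\big[\text{regret}-\kappa(f,g)\sqrt n\,\big]\asymp n^{1/(2s+1)},$$
with $\kappa$ given in (3). The sieve classifier attains this after a correction of its threshold. Thus the rate suggested by [10] is the minimax order of the second term. For $s\le1/2$, no classifier attains $(\kappa+o(1))\sqrt n$ uniformly on $\Sigma$.

The closest later work known to us is that of Boroumand and Guillén i Fàbregas [2]. For i.i.d. data, they showed that the exponents of a given likelihood ratio test decrease like the square root of the divergence radius of a worst-case mismatch. Our variance $v^2$ is a Gaussian analogue of their sensitivity coefficients. Their result concerns specified tests, whereas Theorem 2 below bounds all trained classifiers. Gutman [7] and Zhou, Tan, and Motani [14] obtained first- and second-order limits on finite alphabets, with error probabilities averaged over the training data. Gerber and Polyanskiy [6] studied sample complexity at a fixed error level. Meng and Reiß [8] bounded the additive excess risk for Gaussian paths of fixed duration. We know of no earlier sharp minimax bound for the conditional criterion used here.

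The proofs use exponential tilting, a Hellinger argument in the manner of Wong and Shen [13], the spline error expansion of Barrow and Smith [1], and Assouad's method [12]. A nonparametric rate also appears as a second-order term in the semiparametric estimation theory of Dalalyan, Golubev, and Tsybakov [4].

Section 2 defines the problem and the classifier. Section 3 decomposes the regret and analyzes its components. Section 4 gives the performance of the sieve classifier and its optimal mesh. Section 5 proves the lower bound, and Section 6 is a summary.

## 2. PROBLEM STATEMENT

Functions of frequency are real and periodic on $[-\frac12,\frac12]$. Let $K(a)$ be the $n\times n$ Toeplitz matrix with entries $\int a(\lambda)e^{2\pi i(j-k)\lambda}d\lambda$. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm. Thus $\|K(a)\|_\infty\le\|a\|_\infty$ and $\|K(a)\|_2\le\sqrt n\|a\|_2$. For Hermitian matrices, $\langle X,Y\rangle=\operatorname{tr}XY$.

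Write $P_K$, $p_K$, and $E_K$ for the law, density, and expectation of a centered circular complex Gaussian vector with covariance $K$. The two spectral densities are $f$ and $g$, and $F=K(f)$, $G=K(g)$. The training vectors $S\sim P_F$ and $T\sim P_G$ and the test vector $R$ are independent. The law of $R$ is $P_F$ under $H_1$ and $P_G$ under $H_2$.

Let $C^s$ be the Hölder space of functions whose derivative of order $\lceil s\rceil-1$ has Hölder exponent $s-\lceil s\rceil+1$. Fix distinct positive $f_0,g_0\in C^s$. Let $\Sigma$ be the product of the $C^s$ balls about $f_0$ and $g_0$ of any positive radius less than $\frac13\min(\min f_0,\min g_0,\|f_0-g_0\|_2)$.

Throughout, $Q$ is an integer with $Q\asymp n^{1/(2s+1)}$, and
$$r=\sqrt{Q/n}\asymp Q^{-s}.$$
Constants $c,C$ may change from line to line. Remainders are uniform on $\Sigma$ unless the pair is said to be fixed.

### 2.1. Spline sieve

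Let $\psi_1,\dots,\psi_Q$ be the periodic B-splines of order $L\ge\max(s,2)$ with knots $-\frac12+j/Q$, normalized to sum to one. The mesh size is $\mu=1/Q$. As in [10], $\hat f$ maximizes the exact likelihood of $S$ over all nonzero $\sum a_j\psi_j$ with $a_j\ge0$. Any measurable maximizer may be used. The estimate $\hat g$ is obtained from $T$ in the same way.

We use two standard facts [11]. First, a spline $b=\sum a_j\psi_j$ with real coefficients satisfies
$$\|b\|_2^2\asymp Q^{-1}\sum a_j^2,\qquad \|b\|_\infty\le\max|a_j|\le C\sqrt Q\|b\|_2,\qquad \|b'\|_2\le CQ\|b\|_2. \tag{1}$$
Second, there is a linear projector $a\mapsto a_Q$ onto the splines whose $j$th coefficient is at most $C\sup_{\operatorname{supp}\psi_j}|a|$ in modulus. Consequently $\|a-a_Q\|_\infty\le CQ^{-s}\|a\|_{C^s}$, and the coefficients of $f_Q$ are bounded below by a positive constant for large $Q$.

### 2.2. Measure of the classification performance

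A classifier is a jointly measurable choice of a region $A=A(S,T)\subset\mathbb C^n$ in which $H_1$ is declared. Its conditional error probability is $P_e=\frac12[P_F(A^c)+P_G(A)]$. Let $P_e^*$ be the minimum of this expression over all regions. Define
$$\rho=\log(P_e/P_e^*)\ge0,\qquad \mathcal R_n(f,g)=E\rho, \tag{2}$$
where the expectation is over $S$ and $T$.

The limiting Chernoff function is
$$J(t)=\int\big[\log(tg+(1-t)f)-(1-t)\log f-t\log g\big],\qquad 0\le t\le1.$$
Let $\sigma$ be its maximizer, $\bar\sigma=1-\sigma$, and $m=(\sigma/f+\bar\sigma/g)^{-1}$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$v^2=\int\Big[\Big(\frac mf-1\Big)^2+\Big(\frac mg-1\Big)^2\Big],\qquad z=\Phi^{-1}(\sigma),\qquad \kappa=v\,\varphi(z). \tag{3}$$

Consider pairs that are uniformly bounded above and away from zero, and uniformly separated in $L^2$. For these, $-J''\asymp1$ and $J(0)=J(1)=0$. Hence $\sigma$ stays away from $0$ and $1$, and $v^2=(\sigma^2+\bar\sigma^2)|J''(\sigma)|\asymp1$. It also follows that $\sigma,m,v,z,\kappa$ are Lipschitz functions of such pairs in the $L^2$ norm.

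### 2.3. Test statistic

Let $\hat F=K(\hat f)$ and $\hat G=K(\hat g)$. The sieve classifier declares $H_1$ when $\hat l(R)=\log(p_{\hat F}/p_{\hat G})(R)$ exceeds a threshold $\gamma$. Direct substitution in the Bayes test gives $\gamma=0$. The corrected threshold is
$$\hat\gamma=\sqrt n\;v(\hat f,\hat g)\,z(\hat f,\hat g). \tag{4}$$
We set $\hat\gamma=0$ if the estimates coincide or are not strictly positive.

## 3. REGRET DECOMPOSITION

Let $l=\log(p_F/p_G)$, $M=(\sigma F^{-1}+\bar\sigma G^{-1})^{-1}$, and
$$J_n(t)=-\log\int p_F^tp_G^{1-t}=\log\det K(tg+(1-t)f)-(1-t)\log\det F-t\log\det G.$$
Then
$$p_F=p_Me^{-J_n(\sigma)+\bar\sigma l},\qquad p_G=p_Me^{-J_n(\sigma)-\sigma l}. \tag{5}$$

For a standard complex Gaussian vector $Z$ and a Hermitian matrix $X$, write $q_X=Z^\dagger XZ-\operatorname{tr}X$. Under $P_M$, with $R=M^{1/2}Z$,
$$l=-J_n'(\sigma)+q_B,\qquad B=M^{1/2}(G^{-1}-F^{-1})M^{1/2}.$$

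For deterministic $X$, the variable $q_X$ is a weighted sum of independent centered exponentials. We have $Eq_Xq_Y=\langle X,Y\rangle$, and Bernstein's inequality gives
$$\Pr\{|q_X|>C(\sqrt x\|X\|_2+x\|X\|_\infty)\}\le2e^{-x}. \tag{6}$$
If $\|X\|_\infty=O(1)$ and $\|X\|_2^2\asymp n$, the Berry–Esseen bounds [3, Ch. 3] compare $q_X$ with $\mathcal N(0,\|X\|_2^2)$. The distribution functions differ by $O(n^{-1/2})$, and the expectations of any 1-Lipschitz function differ by $O(1)$.

For a function $b$ with Fourier coefficients $b(j)$, put
$$|b|_*^2=\sum_j\min(|j|,n)|b(j)|^2\le n\|b\|_2^2.$$
A *Toeplitz product* is a product of a bounded number of factors $K(a_i)^{\pm1}$, where the $a_i$ are bounded in $C^s$ and those inverted are uniformly positive. Its symbol is $\prod a_i^{\pm1}$. For example, $M=FK(\sigma g+\bar\sigma f)^{-1}G$ has symbol $m$.

**Lemma 1:** Let $s>0$.

(i) $|\operatorname{tr}K(b_1)K(b_2)-n\int b_1b_2|\le|b_1|_*|b_2|_*$. If $\|b'\|_2\le CQ\|b\|_2$, then $|b|_*^2\le CQ\|b\|_2^2$ and $\|K(b)\|_2^2\sim n\|b\|_2^2$.

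(ii) For Toeplitz products $\mathcal A_1,\mathcal A_2$ with symbols $a_1,a_2$,
$$\|\mathcal A_1K(b)\mathcal A_2-K(a_1ba_2)\|_2=o(\sqrt Q)\|b\|_\infty.$$
In particular, $\operatorname{tr}\mathcal A_1=n\int a_1+o(\sqrt{nQ})$.

(iii) $J_n-nJ$ and $J_n'-nJ'$ are $o(\sqrt{nQ})$ uniformly on $[0,1]$. Also, $\|B\|_\infty=O(1)$ and $\|B\|_2^2\asymp n$.

*Proof.* For (i), sum along diagonals and apply the Cauchy–Schwarz inequality.

For (ii), let $\mathcal P$ be the projection onto $n$ consecutive Fourier modes. Regarding functions as multiplication operators, $K(ab)-K(a)K(b)=\mathcal Pa(I-\mathcal P)b\mathcal P$. Its Frobenius norm is at most $|a|_*\|b\|_\infty$. For $a$ bounded in $C^s$, Jackson's theorem gives $\sum_{|j|\ge k}|a(j)|^2\le Ck^{-2s}$. Therefore
$$|a|_*^2\le C\sum_{k\le n}k^{-2s}=o(Q).$$
Inverse factors are handled by
$$K(a)^{-1}K(b)-K(b/a)=K(a)^{-1}[K(b)-K(a)K(b/a)],$$
and factors on the right by taking adjoints. Induction proves (ii).

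For (iii), apply (ii) to $J_n''(t)=-\operatorname{tr}[K(tg+(1-t)f)^{-1}K(g-f)]^2$ and integrate, using that $J_n$ and $J$ vanish at both endpoints. Finally, $\|B\|_2^2=-J_n''(\sigma)$, and all factors of $B$ are bounded. ∎

**Lemma 2:** Let $B,W$ be any Hermitian matrices with $\|B\|_\infty=O(1)$, $\|B\|_2^2\asymp n$, and $\|W\|_\infty=o(1)$. Let $y=o(n)$, let $c\le t\le1$, and put $\Delta=|y|+|\langle B,W\rangle|+\|W\|_2^2$. There is a constant $b_0$ such that, for both $\mathcal J=(-\infty,y]$ and $\mathcal J=(y-b_0,y]$,
$$\log E\big[e^{t(q_B-y)+q_W};\,q_B\in\mathcal J\big]=\tfrac12\|W\|_2^2+O\big(\|W\|_\infty\|W\|_2^2+\Delta^2/n+\log n\big).$$

*Proof.* Put $X=W+\xi B$ and
$$h(\xi)=\log Ee^{q_X}=-\log\det(I-X)-\operatorname{tr}X.$$
Then $h(0)=\frac12\|W\|_2^2+O(\|W\|_\infty\|W\|_2^2)$ and $h'(0)=O(\Delta)$. Also $h''\asymp n$ on a fixed neighborhood of zero. Since $\Delta=o(n)$, some $\xi=O(\Delta/n)$ solves $h'(\xi)=y$. For this $\xi$, we have $h(\xi)-\xi y=h(0)+O(\Delta^2/n)$.

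After tilting by $e^{q_X}$, the expectation in the lemma equals
$$e^{h(\xi)-\xi y}\,\tilde E\big[e^{(t-\xi)(q_B-y)};\,q_B\in\mathcal J\big].$$
The last factor is at most one. Under the tilted law, $q_B-y$ is a centered quadratic form with bounded weights and variance of order $n$. By the Berry–Esseen bound, it lies in $(-b_0,0]$ with probability at least $n^{-1/2}$ if $b_0$ is a large constant. Hence the last factor is at least $cn^{-1/2}$. ∎

Under $P_M$, and for given training vectors, $\hat l=l+\tau+q_W$, where
$$\tau=E_M(\hat l-l),\qquad W=M^{1/2}(\hat G^{-1}-G^{-1}-\hat F^{-1}+F^{-1})M^{1/2}.$$
Put $w=\|W\|_2^2$ and $k_\sigma(x)=\max(\bar\sigma x,-\sigma x)$. We shall use the identity
$$\max(x_1,x_2)=\sigma x_1+\bar\sigma x_2+k_\sigma(x_1-x_2). \tag{7}$$

**Proposition 1:** We have $\log P_e^*=-J_n(\sigma)+o(Q)$. Suppose that $\|W\|_\infty=o(1)$, $\|W\|_\infty w=o(Q)$, and $|\gamma-\tau|+|\langle B,W\rangle|+w=o(\sqrt{nQ})$. Then
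$$\rho=k_\sigma\big(\gamma-\tau+\tfrac12(\bar\sigma-\sigma)w\big)+\tfrac12\sigma\bar\sigma w+o(Q). \tag{8}$$

*Proof.* By Lemma 1(iii), $y=\gamma-\tau+J_n'(\sigma)=o(\sqrt{nQ})$. Use (5), and apply Lemma 2 with the arguments $(B+W,-\bar\sigma W,y,\bar\sigma)$ and $(-B-W,\sigma W,-y,\sigma)$. This gives
$$\log P_F(\hat l\le\gamma)=-J_n(\sigma)+\bar\sigma(\gamma-\tau)+\tfrac12\bar\sigma^2w+o(Q),$$
$$\log P_G(\hat l>\gamma)=-J_n(\sigma)-\sigma(\gamma-\tau)+\tfrac12\sigma^2w+o(Q).$$
The case $\hat l=l$, $\gamma=0$ gives the Bayes error. Now apply (7). ∎

The first term of (8) is the cost of displacing the decision boundary. The second is the cost of distorting its shape.

### 3.1. Estimation error

Assume $s>1/2$, so that $\zeta=Q/\sqrt n$ decreases like a power of $n$. Write $x\prec y$ if $|x|\le y\log^Cn$ outside an event of probability $O(n^{-2})$.

**Proposition 2:** There are random variables $\tau_1,\tau_2,w_0$ with the following properties.

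(i) $\|\hat f-f\|_2\prec r$ and $\|\hat f-f\|_\infty\prec\zeta$, and likewise for $\hat g$.

(ii) $\tau-\tau_1-\tau_2\prec\zeta Q$ and $w-w_0\prec\zeta Q$. Moreover,
$$\tau\prec\sqrt n,\qquad w\prec Q,\qquad \|W\|_\infty\prec\zeta,\qquad \langle B,W\rangle\prec\sqrt n+\zeta\sqrt{nQ}.$$

(iii) $\tau_1$ is a centered Gaussian quadratic form with bounded weights and standard deviation $v\sqrt n+O(\sqrt Q)$. Both $\tau_2$ and $w_0$ have mean $O(Q)$ and variance $O(Q)$.

*Proof. Consistency.* Lagrange interpolation of a trigonometric polynomial with $n$ terms, at equally spaced points in an interval where $\psi_j\ge c$, gives
$$K(\psi_j)\ge(CnQ)^{-2n-2}I\ge e^{-n^2}I$$
after averaging over translates of the points. Thus a sieve element with largest coefficient $a$ satisfies $ae^{-n^2}I\le K\le aI$. Its negative loglikelihood satisfies
$$\Psi(K):=S^\dagger K^{-1}S+\log\det K\ge|S|^2/a+n\log a-n^3.$$
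In particular, a likelihood maximizer exists. Except with exponentially small probability, $|S|^2\asymp n$ and $\Psi(K(f_Q))\le Cn$. The maximizer then has $n^{-3}\le a\le e^{2n^2}$.

Round its coefficients upward to the grid $e^{-2n^2}(1+1/n)^k$, $0\le k\le5n^3$. Call the resulting spline $f_+$, and put $F_+=K(f_+)$. Then $\hat F\le F_+\le(1+2/n)\hat F$, so
$$\Psi(F_+)\le\Psi(K(f_Q))+2.$$
Also $\Psi(K(f_Q))-\Psi(F)\prec Q$, by (6) and $\|K(f_Q)-F\|_2=O(\sqrt Q)$.

For any fixed $K$, let $\nu_i$ be the eigenvalues of $F^{-1}K$. Then $E_F\sqrt{p_K/p_F}=e^{-\mathcal B(K)}$, where
$$\mathcal B(K)=\sum_i\log\frac{1+\nu_i}{2\sqrt{\nu_i}}\ge\frac12\sum_i\Big(\frac{\nu_i-1}{\nu_i+1}\Big)^2.$$
By Markov's inequality and a union bound, with probability at least $1-n^{-2}$, all grid matrices satisfy
$$\mathcal B(K)\le\tfrac12[\Psi(K)-\Psi(F)]+CQ\log n.$$
Hence $\mathcal B(F_+)\prec Q$.

Let $d$ be the largest absolute difference between the coefficients of $f_+$ and $f_Q$. Since $\nu_i\le C(1+d)$, we obtain $\|F_+-F\|_2\prec(1+d)\sqrt Q$. By (1) and Lemma 1(i),
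$$d\le Cr\|K(f_+-f_Q)\|_2\prec(1+d)\zeta.$$
Thus $d\prec\zeta$ and $\|f_+-f_Q\|_2\prec r$. Rounding changed each coefficient by $O(1/n)$. This proves (i) and shows that, on the same event, all coefficients of $\hat f$ are positive.

*Linearization.* Take $Z=F^{-1/2}S$, and put
$$U=F^{-1/2}\hat FF^{-1/2}-I,\qquad N_F=M^{1/2}F^{-1/2},\qquad D_F=N_F^\dagger N_F-I.$$
By (i), $\|U\|_2\prec\sqrt Q$ and $\|U\|_\infty\prec\zeta$.

Let $\mathcal V$ be the space of matrices $X_b=F^{-1/2}K(b)F^{-1/2}$ with $b$ a spline. Let $X_1,\dots,X_Q$ be an orthonormal basis of $\mathcal V$. Write $\Pi$ for the orthogonal projection onto $\mathcal V$ and $\Pi^\perp$ for its complement. By (1) and Lemma 1(i),
$$\|X\|_\infty\le Cr\|X\|_2\qquad(X\in\mathcal V). \tag{9}$$
By Lemma 1(ii) and spline approximation of the symbols, each of $I$, $D_F$, and $N_F^\dagger BN_F$ is an element of $\mathcal V$ of bounded operator norm plus a matrix of Frobenius norm $O(\sqrt Q)$. For each such matrix $D$, (9) gives
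$$\|\Pi D\|_\infty=O(1),\qquad\|\Pi^\perp D\|_2=O(\sqrt Q). \tag{10}$$

We also need a uniform form of (6). Suppose a deterministic family of matrices $Y$ is parameterized by a subset of $\mathbb R^{2Q}$, with diameter and Lipschitz constant bounded by a power of $n$. A net with $e^{CQ\log n}$ points shows that, simultaneously over the family,
$$q_Y\prec\sqrt Q\|Y\|_2+Q\|Y\|_\infty+n^{-1}. \tag{11}$$

Define
$$U_0=\sum_jq_{X_j}X_j-\Pi^\perp I.$$
Since $I+U\in\mathcal V$, we have $U-U_0\in\mathcal V$. With $\Omega=(I+U)^{-1}$, the likelihood equations are $q_{\Omega X\Omega}=\langle\Omega X\Omega,U\rangle$ for $X\in\mathcal V$. Equivalently,
$$\langle X,U-U_0\rangle=q_Y-\langle Y,U\rangle,\qquad Y=\Omega X\Omega-X. \tag{12}$$
For $\|X\|_2=1$, we have $\|Y\|_2\prec\zeta$ and $\|Y\|_\infty\prec\zeta r$. Apply (11) to the family indexed by $(U,X)$ with $\|U\|_\infty\le\frac12$. Together with (9), this gives
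$$\|U-U_0\|_2\prec\zeta\sqrt Q,\qquad\|U-U_0\|_\infty\prec\zeta^2. \tag{13}$$

*Second-order terms.* Now take $X=\Pi D_F$ in (12), and put $Y_0=-U_0X-XU_0$. By (10) and (13), $\|Y-Y_0\|_2\prec\zeta\sqrt Q$ and $\|Y-Y_0\|_\infty\prec\zeta^2$. Applying (11) to the family indexed by $(U,U_0)$ yields
$$\langle X,U-U_0\rangle-q_{Y_0}+\langle Y_0,U_0\rangle\prec\zeta Q.$$
Taylor expansion gives
$$E_M\log\frac{p_{\hat F}}{p_F}=\langle D_F,U\rangle-\operatorname{tr}\big[(D_F+\tfrac12I)U^2\big]+O(\|U\|_\infty\|U\|_2^2). \tag{14}$$
Up to an error $\prec\zeta Q$, this equals
$$q_X+\Big\{-\langle D_F,\Pi^\perp I\rangle+q_{Y_0}-\langle Y_0,U_0\rangle-\operatorname{tr}\big[(D_F+\tfrac12I)U_0^2\big]\Big\}.$$
Define $\tau_1$ as $q_X$ minus its counterpart for $T$. Define $\tau_2$ as the expression in braces minus its counterpart. By (10) and Lemma 1(ii),
$$\|X\|_2^2=n\int(m/f-1)^2+O(\sqrt{nQ}),$$
which proves the assertion about $\tau_1$.

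Let $V_0,N_G$ be the counterparts of $U_0,N_F$, and put
$$W_0=N_FU_0N_F^\dagger-N_GV_0N_G^\dagger,\qquad w_0=\|W_0\|_2^2. \tag{15}$$
Part (i) gives $w\prec Q$ and $\|W\|_\infty\prec\zeta$. By (13), $\|W-W_0\|_2\prec\zeta\sqrt Q$. By (6) and (10), $\langle B,W_0\rangle\prec\sqrt n$. These bounds prove the assertions in (ii) about $W$ and $w$.

Finally, regard the two whitened training vectors as one Gaussian vector. Each of $\tau_2,w_0$ is a sum of a bounded number of terms of three kinds:

- constants of size $O(Q)$;
- forms $q_Y$ with deterministic $Y$ and $\|Y\|_2=O(\sqrt Q)$;
- sums $\sum_jq_{X_j}q_{Y_j}$ with deterministic $Y_j$ and $\|Y_j\|_2=O(1)$, where the $X_j$ are the basis matrices of one class.

All have mean $O(Q)$ and are $\prec Q$, which also gives $\tau\prec\sqrt n$. The second kind has variance $O(Q)$.

In the variance of the third kind, products of covariances contribute at most $2\sum_j\|Y_j\|_2^2$, by orthonormality. Each fourth cumulant is a sum of six traces of products of $X_j,Y_j,X_k,Y_k$. By (9), each trace is bounded by
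$$\|X_j\|_\infty\|X_k\|_\infty\|Y_j\|_2\|Y_k\|_2=O(r^2).$$
The variance is therefore $O(Q+Q^2r^2)=O(Q)$. ∎

### 3.2. Variance and approximation error of the boundary

Let $B_L(\cdot)$ be the Bernoulli polynomial of degree $L$, and let $c_L=\int_0^1(B_L(x)/L!)^2dx$. For example, $c_2=1/720$. Define
$$\alpha=\int m^2\Big(\frac1{f^2}+\frac1{g^2}\Big),\qquad \beta=c_L\int m^2\Big(\frac{f^{(L)}}{f^2}-\frac{g^{(L)}}{g^2}\Big)^2.$$

**Proposition 3:** Let $s=L\ge2$, and fix a pair with $L$ continuous derivatives. Then
$$Ew_0=\alpha Q+\beta nQ^{-2L}+o(Q).$$

*Proof.* By (15), $Ew_0$ is the sum of $\sum_j\|N_FX_jN_F^\dagger\|_2^2$, its counterpart for $g$, and $\|EW_0\|_2^2$. Lemma 1 gives
$$\Big|\operatorname{tr}\mathcal A_1K(b_1)\mathcal A_2K(b_2)-n\int a_1a_2b_1b_2\Big|\le C\sqrt n\big(\sqrt Q\|b_1\|_\infty\|b_2\|_2+\|b_1\|_2|b_2|_*\big). \tag{16}$$
Hence, uniformly over splines $b$,
$$\|X_b\|_2^2\sim n\int b^2/f^2,\qquad\|N_FX_bN_F^\dagger\|_2^2\sim n\int b^2m^2/f^4.$$
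The first sum is the trace of the second quadratic form relative to the first.

To evaluate this trace, divide the circle into $k$ equal arcs. The splines supported in the individual arcs form subspaces of dimension $Q/k+O(1)$. These subspaces are mutually orthogonal for both integral forms and have total codimension $O(k)$. On each, the ratio of the forms lies between the extreme values of $m^2/f^2$ on the arc. Letting $Q\to\infty$ and then $k\to\infty$ gives the trace $Q\int m^2/f^2+o(Q)$. The two sums thus contribute $\alpha Q+o(Q)$.

For the remaining term, follow [1] and put
$$e_f(\lambda)=Q^{-L}f^{(L)}(\lambda)\,B_L(\{Q(\lambda+\tfrac12)\})/L!,$$
where braces denote the fractional part. The function $x^L-B_L(\{x\})$ is a spline of order $L$ with integer knots. Taylor's theorem and the local projector therefore show that $f-e_f$ is uniformly within $o(Q^{-L})$ of a spline.

The Bernoulli factor has the same integral against every $\psi_j$. These integrals sum to zero, so each vanishes. Continuity of $f^{(L)}/f^2$ and (1) then give $\int e_fb/f^2=o(Q^{-L})\|b\|_2$ for all splines $b$. By (16), the projection of $F^{-1/2}K(e_f)F^{-1/2}$ onto $\mathcal V$ has norm $o(\sqrt Q)$. Thus
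$$\|\Pi^\perp I-F^{-1/2}K(e_f)F^{-1/2}\|_2=o(\sqrt Q).$$

Approximate $f^{(L)}$ and $B_L(\{\cdot\})$ by fixed trigonometric polynomials. This shows that, for each $\epsilon>0$, the function $e_f$ is within $\epsilon Q^{-L}$ of a trigonometric polynomial of degree $O(Q)$. Hence $|e_f|_*=o(\sqrt nQ^{-L})$. The same statements hold for $g$. A final application of (16), followed by averaging over the knot intervals, gives
$$\|EW_0\|_2^2=n\int m^2(e_f/f^2-e_g/g^2)^2+o(Q)=\beta nQ^{-2L}+o(Q).\qquad∎$$

## 4. CLASSIFICATION PERFORMANCE

**Theorem 1:** Let $s>1/2$, $L\ge\max(s,2)$, and $Q\asymp n^{1/(2s+1)}$. The sieve classifier has the following regret.

(i) With threshold zero, $\mathcal R_n=e^{z^2/2}\kappa\sqrt n+O(Q)$, uniformly on $\Sigma$.

(ii) With threshold (4), $\mathcal R_n=\kappa\sqrt n+O(Q)$, uniformly on $\Sigma$.

(iii) With threshold (4) and $s=L$, for each fixed pair with $L$ continuous derivatives,
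$$\mathcal R_n=\kappa\sqrt n+\tfrac12\sigma\bar\sigma\big(\alpha Q+\beta nQ^{-2L}\big)+o(Q). \tag{17}$$

*Proof.* For a real standard normal variable $\xi$, put
$$\Lambda(x)=Ek_\sigma(x-\xi)=\varphi(x)+x(\Phi(x)-\sigma).$$
Then $\Lambda'=\Phi-\sigma$, so
$$\min_x\Lambda(x)=\Lambda(z)=\varphi(z). \tag{18}$$

Take $x=0$ in case (i) and $x=z$ otherwise. Proposition 2(i) and the Lipschitz property in Section 2.2 give $\gamma-xv\sqrt n\prec\sqrt Q$. By Proposition 2(ii), outside an event of probability $O(n^{-2})$, formula (8) holds with $\gamma,\tau,w$ replaced by $xv\sqrt n$, $\tau_1+\tau_2$, $w_0$.

The exceptional event is negligible. Indeed, $0\le\rho\le-\log P_e^*\le Cn$, and the substituted expression has second moment $O(n)$.

Since $k_\sigma$ is 1-Lipschitz, Proposition 2(iii) allows $\tau_2,w_0$ to be replaced by their means at a cost of $O(\sqrt Q)$. The Berry–Esseen bound allows $\tau_1$ to be replaced by $v\sqrt n\,\xi$ at the same cost. Therefore
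$$\mathcal R_n=v\sqrt n\,\Lambda(x+O(\zeta))+\tfrac12\sigma\bar\sigma Ew_0+o(Q).$$
For $x=0$, this proves (i), because $v\varphi(0)=e^{z^2/2}\kappa$. For $x=z$, the derivative of $\Lambda$ vanishes, and the shift costs only $O(\sqrt n\zeta^2)=o(Q)$. This proves (ii), and Proposition 3 gives (iii). ∎

The factor $e^{z^2/2}$ exceeds one whenever $\sigma\ne1/2$. For the white spectra $f=1$ and $g=a>1$,
$$\sigma=\frac1{\log a}-\frac1{a-1}.$$
The factor is about $1.40$ at $a=100$ and tends to infinity with $a$.

Suppose that $\beta>0$. Among mesh sizes of order $n^{-1/(2L+1)}$, the second term of (17) is minimized by
$$[\mu^*]^{2L+1}=\frac{\int m^2(f^{-2}+g^{-2})}{2Lc_L\,n\int m^2\big(f^{(L)}/f^2-g^{(L)}/g^2\big)^2}. \tag{19}$$
This has the same power of $n$ as equation (12) of [10], but a different constant. The approximation errors of the two classes enter (19) through their difference, so they can cancel. The formula in [10] has no such cross term.

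## 5. LOWER BOUND

**Theorem 2:** Let $s>0$. There is $c>0$, depending on $s$ and $\Sigma$, such that for all large $n$ every classifier satisfies
$$\sup_{(f,g)\in\Sigma}\big[\mathcal R_n(f,g)-\kappa(f,g)\sqrt n\,\big]\ge c\,n^{1/(2s+1)}.$$

The proof occupies this section. We place a prior on one smooth direction and $Q$ oscillating directions. From an arbitrary decision region we then extract two estimation losses whose sum is a lower bound for $\rho$, up to $o(Q)$. All remainders are uniform over classifiers.

### 5.1. The prior

Take $Q=\lceil n^{1/(2s+1)}\rceil$. Let $\chi\ne0$ be smooth, supported in $(0,1)$, and of integral zero. For $\omega\in\{-1,1\}^Q$, and also for $\omega=0$, put
$$\eta_\omega(\lambda)=\epsilon Q^{-s}\sum_{j=0}^{Q-1}\omega_j\,\chi\big(Q(\lambda+\tfrac12)-j\big).$$
Let $m_0=m(f_0,g_0)$, $a_1=m_0-f_0$, and $a_2=g_0-m_0$. Define
$$f_{\theta,\omega}=f_0+\theta a_1+\eta_\omega,\qquad g_{\theta,\omega}=g_0+\theta a_2-\eta_\omega.$$

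Let $\omega$ be uniform on $\{-1,1\}^Q$. Independently, let $\theta$ be centered normal with standard deviation $n^{-1/4}$, conditioned on $|\theta|\le n^{-1/4}\log n$. For a small fixed $\epsilon$ and large $n$, all pairs $(f_{\theta,\omega},g_{\theta,\omega'})$ lie in $\Sigma$. Also $\|\eta_\omega\|_\infty=O(r)$.

Define a preliminary estimate
$$\tilde\theta=\frac{S^\dagger K(a_1)S-\operatorname{tr}K(a_1)K(f_0)}{\|K(a_1)\|_2^2},$$
clipped to the support of $\theta$. The denominator is of order $n$. Before clipping, $\tilde\theta-\theta$ is a centered quadratic form with weights $O(1/n)$, plus a linear combination of the signs $\omega_j$ with coefficients $O(Q^{-s-1})$. Put $\delta=n^{-1/2}\log n$. By (6) and Hoeffding's inequality,
$$\Pr\{|\tilde\theta-\theta|>\delta/2\}\le Ce^{-c\log^2n}. \tag{20}$$

Let $\mathcal W=[\tilde\theta-\delta,\tilde\theta+\delta]$. For the rest of the proof, $f,g,\sigma,m,v,z,\kappa$ without arguments refer to the pair $(f_{\tilde\theta,0},g_{\tilde\theta,0})$. They are functions of the training vectors alone. Put
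$$d_1=\int(m-f)a_1/f^2,\qquad d_2=\int(m-g)a_2/g^2.$$

### 5.2. Reduction of a decision region

Fix $S,T$, and hence $A$ and $\tilde\theta$. For each $(\omega,\omega')$, form $M$, $l$, and $J_n$ from the pair $(f_{\tilde\theta,\omega},g_{\tilde\theta,\omega'})$, always using the same $\sigma$. Identities (5) remain valid. Denote $J_n(\sigma)$ for this pair by $\mathcal C(\omega,\omega')$.

Since $\chi$ has integral zero, $\int a\eta_\omega=o(r)$ uniformly over bounded equicontinuous families of functions $a$. Taylor expansion of $J,J'$ in the spectra, together with Lemma 1(iii), gives
$$|\mathcal C(\omega,\omega')-\mathcal C(0,0)|+|E_Ml|+n\delta\le e_n$$
for a deterministic sequence $e_n=o(\sqrt{nQ})$. Choose a multiple $Y$ of $b_0$ with $e_n=o(Y)$ and $Y=o(\sqrt{nQ})$.

Consider the slabs $\{y-b_0<l\le y\}$ with $y\in b_0\mathbb Z\cap(-Y,Y]$. By Lemma 2 with $W=0$, each has $P_M$-probability at least $e^{-o(Q)}$. Let $y(\omega,\omega')$ be the largest such $y$ for which $A^c$ contains at least half the mass of the slab. If there is none, set it equal to $-Y$.

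We claim that, for every $\theta\in\mathcal W$ and with $y=y(\omega,\omega')$,
$$\begin{aligned}
\log P_{K(f_{\theta,\omega})}(A^c)&\ge-\mathcal C(\omega,\omega')+\bar\sigma y+nd_1(\theta-\tilde\theta)-o(Q)&&\text{if }y>-Y,\\
\log P_{K(g_{\theta,\omega'})}(A)&\ge-\mathcal C(\omega,\omega')-\sigma y+nd_2(\theta-\tilde\theta)-o(Q)&&\text{if }y<Y.
\end{aligned} \tag{21}$$

For the first inequality, consider the loglikelihood ratio of $f_{\theta,\omega}$ to $f_{\tilde\theta,\omega}$ at the test vector. By (14) and Lemma 1(ii), its mean under $P_M$ is
$$nd_1(\theta-\tilde\theta)+O(n\delta r+n\delta^2).$$
Its centered part is a quadratic form with operator norm $O(\delta)$ and Frobenius norm $O(\log n)$. By (6), the loglikelihood ratio therefore equals $nd_1(\theta-\tilde\theta)+O(\sqrt Q\log n)$ outside a set of $P_M$-probability $2e^{-Q}$.

Remove this set from the part of $A^c$ in the slab just below $y$. The remainder still has mass at least $e^{-o(Q)}$. Integrating (5), multiplied by the likelihood ratio, over this remainder proves the first inequality. For the second, use the part of $A$ in the slab just above $y$.

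Now define, with maxima over sign vectors,
$$x_1(\omega)=\max_{\omega'}\big[-\mathcal C(\omega,\omega')+\bar\sigma y(\omega,\omega')\big],\qquad x_2(\omega')=\max_\omega\big[-\mathcal C(\omega,\omega')-\sigma y(\omega,\omega')\big].$$
These functions depend only on the training vectors, and they satisfy
$$\sigma x_1(\omega)+\bar\sigma x_2(\omega')\ge-\mathcal C(\omega,\omega')\qquad\text{for all }\omega,\omega'. \tag{22}$$

When the true parameters are $(\theta,\omega)$ with $\theta\in\mathcal W$, inequalities (21) give
$$\log P_e\ge\max_{i=1,2}\big[x_i(\omega)+nd_i(\theta-\tilde\theta)\big]-o(Q). \tag{23}$$
To justify this, note that the terms excluded in (21) are at most $-\mathcal C(0,0)-cY$. One of the two terms with $\omega'=\omega$ is at least $-\mathcal C(0,0)-o(Y)$. Thus an excluded term never attains the maximum in (23).

The Chernoff bound at $\sigma$, expanded in $\theta$ about $\tilde\theta$, gives
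$$\log P_e^*\le-\mathcal C(\omega,\omega)+n(\sigma d_1+\bar\sigma d_2)(\theta-\tilde\theta)+o(Q).$$
Here the first derivative of $-J_n(\sigma)$ in $\theta$ is the weighted mean of the two scores under $P_M$, namely $n(\sigma d_1+\bar\sigma d_2+O(r))$. The second derivative is $O(n)$.

Subtracting this bound from (23) and using (7), we obtain, for $\theta\in\mathcal W$,
$$\rho\ge\Gamma(\omega)+k_\sigma\big(x_1(\omega)-x_2(\omega)+n(d_1-d_2)(\theta-\tilde\theta)\big)-o(Q), \tag{24}$$
where
$$\Gamma(\omega)=\sigma x_1(\omega)+\bar\sigma x_2(\omega)+\mathcal C(\omega,\omega)\ge0.$$

### 5.3. The cost of the oscillating directions

By (22),
$$\Gamma(\omega)+\Gamma(\omega')\ge\mathcal C(\omega,\omega)+\mathcal C(\omega',\omega')-\mathcal C(\omega,\omega')-\mathcal C(\omega',\omega).$$
The terms of $J_n$ involving only one spectrum cancel. What remains is a mixed second difference of
$$\log\det K(\sigma g+\bar\sigma f+\bar\sigma\eta_\omega-\sigma\eta_{\omega'}).$$
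It is an average of $\sigma\bar\sigma\operatorname{tr}[K^{-1}K(\eta_\omega-\eta_{\omega'})]^2$ over matrices $cI\le K\le CI$. By Lemma 1(i), it is at least
$$cn\|\eta_\omega-\eta_{\omega'}\|_2^2\ge c\epsilon^2d_H(\omega,\omega'),$$
where $d_H$ is the Hamming distance.

Let $\hat\omega(S,T)$ minimize $\Gamma$. Then $\Gamma(\omega)\ge c\epsilon^2d_H(\omega,\hat\omega)$. For fixed $\theta$, changing one sign changes the law of $(S,T)$ by relative entropy at most $C\epsilon^2nQ^{-2s-1}$. This is at most $1/2$ for small $\epsilon$. By Pinsker's inequality, $\hat\omega$ then gets each sign wrong with probability at least $1/4$. Since $d_H\le Q$, (20) yields
$$E[\Gamma(\omega);\,\theta\in\mathcal W]\ge cQ. \tag{25}$$

### 5.4. The cost of the smooth direction

Condition on $(S,T,\omega)$. In the second term of (24), only $\theta$ remains random. Put
$$\mathcal I=\int(a_1^2/f^2+a_2^2/g^2).$$
With probability $1-o(1/n)$, the conditioning variables have three properties:

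(a) The interval $\mathcal W$ lies in the support of the prior.

(b) The middle half of $\mathcal W$ has posterior probability at least $1-1/n$.

(c) Throughout $\mathcal W$, the logarithm of the posterior density has second derivative $-n(\mathcal I+O(r))$.

Properties (a) and (b) follow from the normal tail bound, (20), and Markov's inequality.

For (c), the second derivative of the training loglikelihood at the true $\theta$ has mean $-\operatorname{tr}[K(f_{\theta,\omega})^{-1}K(a_1)]^2$ plus the corresponding term for $g$. By (6), its fluctuation is $O(\sqrt n\log n)$ with the required probability. The third derivative is $O(n+|S|^2+|T|^2)$, and the prior contributes $-\sqrt n$ to the second derivative. Now apply Lemma 1(ii), (20), and $\delta=o(r)$.

By (c), the posterior density on $\mathcal W$ is proportional to
$$\exp\big\{-\tfrac12n\mathcal I(\theta-\theta^*)^2+O(r\log^2n)\big\}$$
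for some $\theta^*$. Property (b) forces $|\theta^*-\tilde\theta|\le3\delta/4$. Otherwise, monotonicity of the Gaussian factor would give an interval of length $\delta/4$, adjacent to the middle half, a fixed fraction of the mass of that half.

Consequently, conditioning $\mathcal N(\theta^*,1/(n\mathcal I))$ on $\mathcal W$ changes expectations of 1-Lipschitz functions by $O(e^{-c\log^2n})$. By (18), the posterior integral over $\mathcal W$ of the second term of (24) is at least
$$\sqrt n\,\frac{|d_1-d_2|}{\sqrt{\mathcal I}}\,\varphi(z)-O(\sqrt Q\log^2n). \tag{26}$$

To identify the coefficient, consider in $L^2\oplus L^2$ the vectors
$$u_1=(m/f-1,\ 1-m/g),\qquad u_2=(a_1/f,\ a_2/g).$$
Their squared norms are $v^2$ and $\mathcal I$, and their inner product is $d_1-d_2$. They coincide when $\tilde\theta=0$, so $\|u_1-u_2\|=O(|\tilde\theta|)$. Projecting $u_1$ onto the span of $u_2$ gives
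$$(d_1-d_2)^2/\mathcal I\ge v^2-\|u_1-u_2\|^2\ge v^2-Cn^{-1/2}\log^2n.$$
Thus (26) is at least $\kappa\sqrt n-o(Q)$.

For $\theta\in\mathcal W$, the Lipschitz property gives $\kappa=\kappa(f_{\theta,\omega},g_{\theta,\omega})+O(r)$, and $r\sqrt n=o(Q)$. Combine (24)–(26), using $\rho\ge0$ when $\theta\notin\mathcal W$. The result is
$$E\big[\rho-\kappa(f_{\theta,\omega},g_{\theta,\omega})\sqrt n\,\big]\ge cQ-o(Q).$$
The prior is supported in $\Sigma$, so Theorem 2 follows. ∎

## 6. SUMMARY

For positive, separated Gaussian spectra of smoothness $s>1/2$, and training and test vectors of equal length, the minimax regret in excess of $\kappa\sqrt n$ has exact order $n^{1/(2s+1)}$. The classifier of [10] attains this order with the threshold (4). In the minimax sense, no change of estimator or decision rule can then improve its leading constant or the order of its second term. For spectra with $L\ge2$ continuous derivatives, that term is given by (17) and, when $\beta>0$, is minimized by (19). For $s\le1/2$, Theorem 2 rules out uniform attainment of the leading constant.

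We have not determined the best second-order constant over all classifiers, or a matching upper bound for $s\le1/2$. By Jensen's inequality, the lower bound also holds for $\log(EP_e/P_e^*)$. The upper bounds concern $E\log(P_e/P_e^*)$ only.
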